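\documentclass[review]{elsarticle}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\usepackage{cleveref}

\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{A Simple Construction of the $\ell_1$ Yao-Graph in MPC without Range Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A geometric spanner is a graph with few edges whose shortest paths approximate the distances in a point set. Aghamolaei and Ghodsi used sparsified range trees to build one such spanner, the $\ell_1$ Yao-graph of $n$ points in the plane, in the massively parallel computation (MPC) model. We replace the range trees by a three-term recurrence. For constants $\eta\in(0,1)$ and $\epsilon>0$, this gives a $(1+\epsilon)$-spanner deterministically in $O(1)$ rounds, with $O(n^\eta)$ memory per machine, $O(n)$ total memory and $O(n\log n)$ total time. We use $O(1+1/\epsilon)$ cones and show that the $O(1/\sqrt{\epsilon})$ cones of the original algorithm are too few for small $\epsilon$.
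\end{abstract}

\end{frontmatter}

\section{Introduction}
Let $P$ be a set of $n$ points in the plane, and write $|pq|$ for the Euclidean distance between $p$ and $q$. A graph on $P$, with edges weighted by their lengths, is a \emph{$t$-spanner} if every two points $p,q$ are joined by a path of length at most $t|pq|$. The least such $t$ is its \emph{stretch factor}. A classical example is the Yao-graph~\cite{yao}, which links every point to a nearest neighbor in each of $k$ cones.

In the massively parallel computation model ($\mathbf{MPC}$)~\cite{bks}, a constant $\eta\in(0,1)$ is fixed, $m=\lceil n^\eta\rceil$, and the input is spread over $O(n/m)$ machines with $O(m)$ words each. In one round, every machine computes locally and then sends and receives $O(m)$ words. As usual in geometry, a word holds a real number, and arithmetic and comparisons take unit time.

Aghamolaei, Baharifard and Ghodsi~\cite{abg} gave a constant-round spanner algorithm for MapReduce. The main result of Aghamolaei and Ghodsi~\cite[Theorems 1 and 2]{ag} is that all $2$-sided $\ell_1$ nearest neighbor queries, and hence an $\ell_1$ Yao-graph with stretch factor $1+\epsilon$, can be computed in $O(1)$ rounds of $\mathbf{MPC}$ with near-linear total memory and time. Their proof builds a sparsified range tree, splits each query into $O(\log^2 n)$ rectangles, and imports a range query algorithm and a stretch bound from~\cite{abg}.

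These queries are a case of aggregation over dominated points. The simplest treatment of that problem that we know is by Sroka and Tyszkiewicz~\cite{st}. They encode a range tree by prefixes of binary ranks and process it by sorting and prefix computations, using $O(n\log n)$ records in the plane. As they report, more specialized $\mathbf{MPC}$ algorithms reduce~\cite{hty} or remove~\cite{tao} the logarithmic factor. Spanners other than Yao-graphs can be obtained by sorting in locality-sensitive orderings~\cite{chj}, or from the constant-round well-separated pair decomposition of Oh and Shin~\cite{os}.

Our proof rests on one observation. Draw a grid with about $\sqrt n$ points in each row and each column. A point to the north-east of $p$ lies in the row of $p$, in the column of $p$, or in a cell strictly north-east of the cell of $p$. Two prefix minima settle the last case, and recursion settles the other two. After $\lceil\log_2(1/\eta)\rceil$ square roots, every subproblem fits in one machine. No range tree, encoded or explicit, is needed, and the only $\mathbf{MPC}$ results we import are sorting and prefix minima.

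The ingredients have a history. Recursion on the rows and columns of a grid is taken from the range searching structure of Alstrup, Brodal and Rauhe~\cite{abr}; see also MacKenzie and Stout~\cite{ms} for two-dimensional divide-and-conquer and dominance counting on hypercubes. Minima over a grid table appear in~\cite{abg,ag}. The linearity of $\ell_1$ inside a cone was used by Guibas and Stolfi~\cite{gs}, and our stretch analysis is the standard induction for cone spanners~\cite{rs}.

This note contributes:
\begin{itemize}
\item a short proof of the result of~\cite{ag}, for constant $\eta$ and $\epsilon$, with $O(n)$ total memory and no general position assumption (\Cref{theorem:2sided,theorem:yao}), and
\item a correction to the number of cones. The value $k=\lfloor\pi/\sqrt\epsilon\rfloor$ in~\cite{ag} conflicts with the $\Omega(n/\epsilon)$ lower bound of Le and Solomon~\cite{ls} on the size of spanners. We use $k=\lceil 8\pi(1+1/\epsilon)\rceil$, which is optimal up to a constant factor (\Cref{lemma:lower}).
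\end{itemize}
As in~\cite{ag}, neighbors are chosen by $\ell_1$ distance and the stretch factor is Euclidean. We do not compute the Yao-graph of Euclidean nearest neighbors. \Cref{table:spanners} compares the methods.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Method & Total memory & Rounds & References\\
\hline\hline
Sparsified range tree & $O(n\log^2 n)$ & $O(1)$ & \cite{ag}\\
Encoded range tree & $O(n\log n)$ & $O(1)$ & \cite{st}\\
Rows and columns & $O(n)$ & $O(1)$ & \Cref{sec:main}\\
\hline
\end{tabular}
\caption{Some methods for $n$ planar $2$-sided queries, for constant $\eta$.}
\label{table:spanners}
\end{table}

\section{Preliminaries}
\subsection{Sorting and Prefix Minima in $\mathbf{MPC}$}\label{sec:tools}
Suppose $N>m$ records of constant size are stored on $\lceil N/m\rceil$ machines. They can be sorted and ranked~\cite{goodrich}, and all prefix minima of their values can be computed~\cite[Lemma 2.2]{gsz}, deterministically in $O(\log_m N)$ rounds and $O(N\log N)$ total time.

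The same bounds hold for doing this separately within numbered groups of records: sort by decreasing group number first, and take lexicographic prefix minima of the pairs (group number, value).

\subsection{Dominance Minima}
Let $S$ be a finite set with two strict linear orders. Each $q\in S$ has a weight $w(q)$ from a linearly ordered set with largest element $\infty$, and all comparisons take constant time. We say $q$ \emph{dominates} $p$ if $q$ comes after $p$ in both orders. The \emph{dominance minima} of $S$ are
\[
D_S(p)=\min\{w(q)\mid q\in S \text{ dominates } p\},\qquad p\in S,
\]
where $\min\emptyset=\infty$.

\subsection{The $\ell_1$ Yao-Graph}\label{sec:def}
Let $k\ge4$ and $\theta=2\pi/k$. For $0\le i<k$, the $i$-th \emph{cone} of $p$ consists of the points $q\neq p$ for which the direction of $q-p$ lies in $[i\theta,(i+1)\theta)$. In each cone of $p\in P$ that meets $P$, the $\ell_1$ Yao-graph joins $p$ to a point $q\in P$ minimizing $\lVert q-p\rVert$, with ties broken arbitrarily. It has at most $kn$ edges.

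The $\ell_1$ length $\lVert v\rVert$ can be taken in Cartesian coordinates, or in the basis of unit vectors along the sides of the cone containing $v$. The second choice gives the $\Theta$-graph~\cite{clarkson,keil}. Our proof covers both. The unit ball is a square or a regular $k$-gon inscribed in the unit circle, so in both cases $\lVert\cdot\rVert$ satisfies the triangle inequality and
\begin{equation}\label{eq:norm}
|v|\le\lVert v\rVert\le\sqrt2\,|v|.
\end{equation}

\section{Yao-Graph in $\mathbf{MPC}$}\label{sec:main}
We compute dominance minima first, and then obtain nearest neighbors by choosing the orders and the weights.

\subsection{Recursion on Rows and Columns}

\begin{algorithm}[h]
\caption{Dominance Minima in $\mathbf{MPC}$}
\label{alg:dom}
\begin{algorithmic}[1]
\Require{A set $S$ of $N$ weighted points with two linear orders}
\Ensure{$D_S(p)$ for every $p\in S$}
\State{If $N\le m$, solve the problem on one machine and return.}
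\State{Let $s=\lceil\sqrt N\rceil$. Give each point, with ranks $r_1,r_2\in\{1,\dots,N\}$ in the two orders, the column number $\lceil r_1/s\rceil$ and the row number $\lceil r_2/s\rceil$.}
\State{Compute $F(p)=\min\{w(q)\mid \col(q)>\col(p),\ \row(q)>\row(p)\}$ for all $p$.}\label{line:far}
\State{Recurse on all columns and all rows in parallel.}
\State{\Return $\min\{D_X(p),D_Y(p),F(p)\}$ for each $p$, where $X$ and $Y$ are the column and the row containing $p$.}
\end{algorithmic}
\end{algorithm}

Line~\ref{line:far} of \Cref{alg:dom} takes two passes. Put one \emph{marker} in every cell $(i,j)\in\{1,\dots,s\}^2$, which adds $s^2\le4N$ records.
\begin{enumerate}
\item Sort each column by decreasing row number, with each marker first in its cell. Take prefix minima of the weights, counting markers as $\infty$. Marker $(i,j)$ now holds the least weight in column $i$ among the rows greater than $j$.
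\item Sort each row by decreasing column number, with each marker last in its cell. Take prefix minima of the values held by the markers, counting points as $\infty$. A point $p$ receives the minimum over the markers $(i,\row(p))$ with $i>\col(p)$, which is $F(p)$.
\end{enumerate}

\begin{lemma}\label{lemma:dom}
\Cref{alg:dom} computes the dominance minima of $n$ points deterministically in $O(1/\eta)$ rounds, with $O(m)$ memory per machine, $O(n/\eta)$ total memory and $O((n/\eta)\log n)$ total time.
\end{lemma}
\begin{proof}
If $q$ dominates $p$, then $\col(q)\ge\col(p)$ and $\row(q)\ge\row(p)$. So $q\in X$, or $q\in Y$, or both inequalities are strict. Conversely, if both are strict, then $q$ dominates $p$. Hence
\[
D_S(p)=\min\{D_X(p),D_Y(p),F(p)\},
\]
and the algorithm is correct.

Since $\lceil\sqrt{\lceil x\rceil}\rceil=\lceil\sqrt x\rceil$, a call at depth $h$ has at most $\lceil n^{1/2^h}\rceil$ points. The depth is therefore at most $d=\lceil\log_2(1/\eta)\rceil$. A point belongs to at most $2^h$ calls at depth $h$, so the sizes of all calls sum to less than $2^{d+1}n<4n/\eta$.

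The sizes of the calls depend only on $n$ and $m$, so machines can be assigned in advance. A call with $N>m$ points gets $\lceil N/m\rceil$ machines of its own. The other calls are packed greedily, with between $m$ and $2m$ points on every machine except possibly the last. This uses $O(n/\eta)$ memory in total.

Passing the points to the subcalls takes one round, and so does returning the answers. The rest of a call with $N>m$ points is a constant number of sorts and prefix minima on $O(N)$ records. By \Cref{sec:tools}, the number of rounds is $\sum_{h<d}O(1+2^{-h}\log_m n)=O(1/\eta)$.

Each call takes $O(N\log n)$ time apart from its subcalls, which gives the time bound. For $N\le m$ this is the usual sweep: visit the points backwards in the first order, and keep the visited ones in a balanced search tree on the second order, with subtree minima.
\end{proof}

\subsection{2-Sided Range Nearest Neighbor Queries}
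A $2$-sided query gives a closed axis-parallel quadrant and asks for the point of $P$ in it that is nearest to its corner in the Cartesian $\ell_1$ distance.

\begin{theorem}\label{theorem:2sided}
Any $O(n)$ such queries on $n$ points in the plane can be answered within the bounds of \Cref{lemma:dom}.
\end{theorem}
\begin{proof}
Treat the four orientations separately. By reflection, it suffices to consider quadrants $x\ge x_0$, $y\ge y_0$. Let $S$ consist of the points and the corners, ordered lexicographically by $(x,y)$ and by $(y,x)$. A corner that coincides with a point goes before it in both orders (or after it, to exclude that point from the query). The points dominating a corner are then exactly those in its quadrant, and their distances to it are $x+y-x_0-y_0$.

Give each corner the weight $\infty$ and each point $(x,y)$ the weight $(x+y,x,y)$, compared lexicographically. The dominance minimum of a corner names its nearest neighbor, or is $\infty$ if there is none.
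\end{proof}

\subsection{An $\mathbf{MPC}$ Algorithm for Yao-Graph}
For an angle $\alpha$ and points $p\ne q$, write $p<_\alpha q$ if the direction of $q-p$ lies in $[\alpha,\alpha+\pi)$ modulo $2\pi$. This is a strict linear order, since a rotation by $-\alpha$ turns it into the lexicographic order on $(y,x)$. \Cref{alg:yao} describes cones by pairs of these orders.

\begin{algorithm}[h]
\caption{$\ell_1$ Yao-Graph in $\mathbf{MPC}$}
\label{alg:yao}
\begin{algorithmic}[1]
\Require{A point set $P$, a constant $k\ge4$}
\Ensure{The $\ell_1$ Yao-graph of $P$ with $k$ cones}
\State{Cut the $k$ intervals of directions at the multiples of $\pi/2$, giving at most $k+3$ pieces. On each piece, $\lVert\cdot\rVert$ equals a linear function.}
\For{each piece $[\alpha,\beta)$, with linear function $f$, \textbf{in parallel}}
\State{Run \Cref{alg:dom} on $P$ with the orders $<_\alpha$ and $<_{\beta-\pi}$ and the lexicographic weights $w(q)=(f(q),q)$.}
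\EndFor
\State{For each $p$ and each cone, join $p$ to the $\ell_1$-nearest of the points found for $p$ in the pieces of that cone, if there are any.}
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lemma:stretch}
If $\theta<1/4$, the $\ell_1$ Yao-graph is a $t$-spanner for $t=1/(1-4\theta)$.
\end{lemma}
\begin{proof}
Let $p\neq r$ be points of $P$, and let $q$ be the neighbor chosen by $p$ in the cone containing $r$. Let $u$ and $v$ be the Euclidean unit vectors along $q-p$ and $r-p$, so that $|u-v|\le\theta$. By~\eqref{eq:norm},
\[
\lVert u\rVert\ge\lVert v\rVert-\sqrt2\,\theta\ge(1-\sqrt2\,\theta)\lVert v\rVert .
\]
The choice of $q$ gives $|pq|\,\lVert u\rVert\le|pr|\,\lVert v\rVert$, so $(1-\sqrt2\,\theta)|pq|\le|pr|$. Thus the point $z=p+(1-\sqrt2\,\theta)|pq|\,v$ lies on the segment $pr$. Also $|qz|\le(1+\sqrt2)\theta\,|pq|$. As $1+2\sqrt2<4$,
\[
|qr|\le|qz|+|pr|-|pz|\le|pr|-(1-4\theta)|pq|<|pr|.
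\]
By induction on the finitely many distances in $P$, starting from $0$, there is a path from $q$ to $r$ of length at most $t|qr|\le t|pr|-|pq|$. Adding the edge $pq$ gives the required path from $p$ to $r$.
\end{proof}

\begin{theorem}\label{theorem:yao}
Let $\eta\in(0,1)$ and $k\ge4$ be constants. For any $n$ points in the plane, \Cref{alg:yao} computes the $\ell_1$ Yao-graph deterministically in $O(1/\eta)$ rounds, with $O(n^\eta)$ memory per machine, $O(n)$ total memory and $O(n\log n)$ total time. For any constant $\epsilon>0$ and $k=\lceil8\pi(1+1/\epsilon)\rceil$, this graph is a $(1+\epsilon)$-spanner with at most $kn$ edges.
\end{theorem}
\begin{proof}
Each piece satisfies $[\alpha,\beta)=[\alpha,\alpha+\pi)\cap[\beta-\pi,\beta)$ modulo $2\pi$. So $q$ dominates $p$ exactly when the direction of $q-p$ lies in the piece, and in that case $\lVert q-p\rVert=f(q)-f(p)$. Hence $D_P(p)$ names a nearest neighbor of $p$ in the piece, and the output is the $\ell_1$ Yao-graph.

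The at most $k+3$ runs of \Cref{alg:dom} share the same machines and rounds. This multiplies the memory and time bounds of \Cref{lemma:dom} by a constant, and the last step is local. Finally, the stated $k$ gives $4\theta\le\epsilon/(1+\epsilon)$, so \Cref{lemma:stretch} bounds the stretch factor by $1+\epsilon$.
\end{proof}

\subsubsection{The Number of Cones}
The proof of the main result is complete. To justify the change in $k$, we include a direct argument for the lower bound of~\cite{ls}, using the known idea of forcing a complete bipartite graph (see, e.g.,~\cite{lt}).

\begin{lemma}\label{lemma:lower}
Let $0<\epsilon\le1/5$ and $N=\lfloor1/(5\epsilon)\rfloor$. For arbitrarily large $n$, there are $n$ points in the plane on which every $(1+\epsilon)$-spanner has at least $nN/2$ edges.
\end{lemma}
\begin{proof}
Take the $2N$ points $\{0,N\}\times\{1,\dots,N\}$, and let $a,b$ lie on different vertical lines. A path from $a$ to $b$ avoiding the edge $ab$ visits a third point $c$, which by symmetry lies on the line of $a$. The angle $cab$ is at least $\pi/4$, so projecting onto $ab$ gives $|cb|\ge|ab|-|ac|/\sqrt2$. Since $|ac|\ge1$ and $|ab|\le\sqrt2N$,
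\[
|ac|+|cb|\ge|ab|+1-\frac1{\sqrt2}>\Bigl(1+\frac1{5N}\Bigr)|ab|\ge(1+\epsilon)|ab|.
\]
So all $N^2$ such edges are needed. For larger $n$, use copies placed far apart.
\end{proof}

For $\epsilon=10^{-4}$, at least $1000$ cones are therefore necessary, however the neighbor in each cone is chosen, while $\lfloor\pi/\sqrt\epsilon\rfloor=314$. The lemma also rules out the stretch bound $1+\theta^2/8+o(\theta^2)$ stated in~\cite[Lemma 2]{ag}, from which that value of $k$ was derived.

\end{document}
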